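# WEIGHTED COMPLEMENTARITY BEYOND JORDAN ALGEBRAS - SHARP BOUNDS ON THE SET OF WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potra's weighted complementarity problem (wCP) prescribes the product $x\circ s=w$ of two cone variables in some algebra. We determine how far this notion extends to a proper cone $K\subset\mathbb R^n$ with a bilinear product. Call a weight *admissible* if every strictly feasible monotone linear wCP with that weight is solvable, and *regular* if every such problem has exactly one strictly feasible solution. For products that vanish on complementary pairs and determine the duality gap linearly, we describe the admissible weights exactly. Their largest possible dimension is an invariant $d(K)$ of the automorphism group of $K$. Assuming only bilinearity, we prove that a regular weight is possible if and only if $K$ is homogeneous, and that a nonempty open set of admissible weights is possible if and only if $K$ is symmetric. The products of all interior pairs can be regular only on an orthant. On every homogeneous cone we construct a product whose regular weights form the relative interior of a symmetric cone of dimension $d(K)$, and this dimension is optimal. For each $n\ge5$ there is a homogeneous cone with $d(K)=3$.

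**Key words.** weighted complementarity, central path, homogeneous cone, symmetric cone, Lyapunov-like transformation

**AMS subject classifications.** 90C33, 90C51, 17C20

## 1. Introduction.

Potra [16] introduced the wCP in terms of a product in an unspecified algebra. He formalized it in Euclidean Jordan algebras, and gave two interior-point methods for the monotone linear case over the nonnegative orthant. These methods rest on three properties of the componentwise product. A positive weight determines exactly one strictly feasible point, so there is a central path. All nearby weights are also attained, so the path has a neighborhood defined by $\|x\circ s-w(t)\|$. Finally, the product $x^0\circ s^0$ of any strictly feasible pair is itself such a weight, so a path emanates from every starting point.

This paper asks over which cones some algebra has these properties, and how many weights survive over the other cones.

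The known results give sufficient conditions. The theory for the orthant is classical [12]. Monteiro and Pang [15] proved existence and uniqueness for the symmetrized matrix product with positive definite weights, and Yoshise [23] treated symmetric cones. Chi, Gowda and Tao [1] and Gowda [5] obtained existence results in Euclidean Jordan algebras without monotonicity. Weighted semidefinite paths have been studied recently in [14]. Chua [2, 3] followed a different route, based on weighted barriers, which leads to target maps that are not bilinear.

Over general cones, the closest work concerns $w=0$. Rudolf, Noyan, Papp and Alizadeh [18] counted the bilinear relations satisfied by complementary pairs. Gowda and Tao [7] identified these relations with the Lie algebra of the automorphism group of the cone. This count does not say which nonzero right-hand sides can be attained.

We first answer that question for every proper cone and every product that vanishes on complementary pairs and determines $\langle x,s\rangle$ linearly. The admissible weights form the dual cone of a set defined by Lyapunov stability (Theorem 2.2). Their largest dimension over all such products is an invariant $d(K)$ (Theorem 4.2), which equals $n$ exactly for symmetric cones.

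Our main results then assume only that the product is bilinear. The three properties above can be achieved precisely on the homogeneous cones, the symmetric cones and the orthants, respectively (Theorems 4.3, 4.5 and 4.7). Thus the cones considered in [16] are the only ones that carry a full-dimensional set of weights. On a homogeneous cone we construct a product with $d(K)$ dimensions of regular weights, the most possible. This extends the linear case of the existence and uniqueness theorems of [15, 23] to all homogeneous cones.

These results appear to be new. They concern the reach of the framework and of the tools in [16]. We make no claim about iteration counts.

**Conventions.** $V$ is a Euclidean space of dimension $n$, and $I$ is its identity operator. The cone $K\subset V$ is proper: closed, convex, pointed and with nonempty interior. Its dual is $K^*$. A pair $(x,s)\in K\times K^*$ is *complementary* if $\langle x,s\rangle=0$, and *interior* if it lies in $\operatorname{int}K\times\operatorname{int}K^*$.

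The cone is *homogeneous* if its linear automorphisms act transitively on $\operatorname{int}K$. It is *symmetric* if it is also self-dual for some inner product. An *orthant* is a cone generated by a basis. The dimension of a set is that of its linear span, and ri denotes relative interior.

An operator is *positive stable* if all its eigenvalues have positive real part, and *neutral* if all have zero real part. A space of operators is neutral if all its elements are.

## 2. The weighted complementarity problem over a proper cone.

A *product* is any bilinear map $\circ:V\times V\to V$. It need not be commutative or have a unit. We define operators $L_x$, $R_s$ and $A_u$ by

$$L_xs=R_sx=x\circ s,\qquad \langle A_ux,s\rangle=\langle u,x\circ s\rangle. \tag{2.1}$$

Thus $A_ux=L_x^\top u$. Conversely, every linear map $u\mapsto A_u$ defines a product.

### 2.1. Admissible and regular weights.

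A *monotone manifold* is an $n$-dimensional affine subspace $\mathcal M\subset V\times V$ whose directions satisfy $\langle\Delta x,\Delta s\rangle\ge0$. This is the setting of [16, (2.4)–(2.5)] with the free variables eliminated. On such directions the map $(\Delta x,\Delta s)\mapsto\Delta x+\Delta s$ is bijective. Hence the monotone manifolds through $(\bar x,\bar s)$ are the sets

$$\{(\bar x+z+Cz,\ \bar s+z-Cz):z\in V\},\qquad \|C\|\le1. \tag{2.2}$$

Every pair with $\langle\Delta x,\Delta s\rangle\ge0$ is a direction of one of them, with $C$ of rank at most one. Any two points of $\mathcal M$ satisfy

$$\langle x,\bar s\rangle+\langle\bar x,s\rangle\le\langle x,s\rangle+\langle\bar x,\bar s\rangle. \tag{2.3}$$

We call $\mathcal M$ *strictly feasible* if it contains an interior pair. The wCP is the system

$$(x,s)\in\mathcal M\cap(K\times K^*),\qquad x\circ s=w. \tag{2.4}$$

The weight $w$ is *admissible* if (2.4) has a solution for every strictly feasible monotone $\mathcal M$. It is *regular* if (2.4) has exactly one interior solution for every such $\mathcal M$. Let $W$ be the set of admissible weights. The manifolds $\{x\}\times V$ show that

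$$W\subset\widehat W:=\bigcap_{x\in\operatorname{int}K}L_xK^*. \tag{2.5}$$

A product is *compatible* if it vanishes on complementary pairs and $\langle x,s\rangle=\langle e,x\circ s\rangle$ for some fixed $e\in V$. The second condition says that $A_e=I$. Euclidean Jordan products are compatible.

If the inner product is replaced by $\langle x,Gs\rangle$, the substitution $s\mapsto G^{-1}s$ carries dual cones, manifolds and products to their counterparts and leaves the weights unchanged. We may therefore choose the inner product as convenient.

### 2.2. Lyapunov-like transformations.

Let $\mathfrak g=\{A:\exp(tA)K=K\text{ for all }t\in\mathbb R\}$ be the Lie algebra of the automorphism group. By [19, 7], $A\in\mathfrak g$ if and only if $\langle Ax,s\rangle=0$ for all complementary pairs. So a product vanishes on complementary pairs if and only if every $A_u$ lies in $\mathfrak g$.

We use the following standard facts about $F(x)=\log\int_{K^*}\exp(-\langle x,s\rangle)\,ds$; see [4, §I.3], [21]. It is smooth on $\operatorname{int}K$, has a positive definite Hessian, and tends to $+\infty$ at $\partial K$. Also $x^*:=-F'(x)\in\operatorname{int}K^*$, and $F(gx)=F(x)-\log|\det g|$ for every automorphism $g$. Differentiating the last identity gives

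$$\langle Ax,x^*\rangle=\operatorname{tr}A,\qquad A\in\mathfrak g. \tag{2.6}$$

It also shows that automorphisms fixing $x$ preserve $F''(x)$. Hence $\mathfrak g_x=\{A\in\mathfrak g:Ax=0\}$ consists of operators that are skew-adjoint for $F''(x)$, and is neutral. We define

$$d(K)=\text{the smallest codimension in }\mathfrak g\text{ of a neutral subspace}. \tag{2.7}$$

Since $\mathfrak g_x$ has codimension $\dim(\mathfrak gx)$, we have $d(K)\le n$. If $\mathfrak gx=V$ for all $x\in\operatorname{int}K$, then all orbits in the connected set $\operatorname{int}K$ are open, and $K$ is homogeneous.

The first part of the next lemma is a known form of Lyapunov's theorem [6].

**LEMMA 2.1.** *Let $A\in\mathfrak g$.*

1. *$A$ is positive stable if and only if $Ax\in\operatorname{int}K$ for some $x\in\operatorname{int}K$. In that case $A^{-1}K\subset K$.*
2. *If $AK\subset K$, then every generator of an extreme ray of $K$ is an eigenvector of $A$.*

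*Proof.* If $A$ is positive stable, then $A^{-1}=\int_0^\infty\exp(-tA)\,dt$ maps $K$ and $\operatorname{int}K$ into themselves. Conversely, let $x\in\operatorname{int}K$ and $Ax-\varepsilon x\in K$ with $\varepsilon>0$. The curve $\exp(t(\varepsilon I-A))x$ has its derivative in $-K$, so it stays in $x-K$ for $t\ge0$. If $x\pm v\in K$, it follows that $\exp(t(\varepsilon I-A))v$ stays in the bounded set $(x-K)\cap(K-x)$. Such $v$ span $V$, so $\exp(-tA)\to0$.

For part 2, let $x$ generate an extreme ray. So does $\exp(A)x=x+Ax+\cdots$. All terms of this series lie in $K$, so they lie on one ray. ∎

By part 1 and (2.1), if all $A_u$ lie in $\mathfrak g$, then

$$\langle u,w\rangle\ge0\quad\text{whenever }w\in\widehat W\text{ and }A_u\text{ is positive stable}. \tag{2.8}$$

### 2.3. A solvability criterion.

For compatible products this necessary condition is also sufficient.

**THEOREM 2.2.** *For every compatible product on a proper cone,*

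$$W=\widehat W=\{w:\langle u,w\rangle\ge0\text{ whenever }A_u\text{ is positive stable}\}. \tag{2.9}$$

*If $w\in\operatorname{ri}W$, then (2.4) has an interior solution for every strictly feasible monotone $\mathcal M$.*

*Proof.* Let $w$ belong to the last set in (2.9), and let $x\in\operatorname{int}K$. The cone $L_xK^*$ is closed, because $\langle e,L_xs\rangle>0$ on $K^*\setminus\{0\}$. Its dual is $\{u:A_ux\in K\}$. For such $u$ and any $t>0$, the operator $A_{u+te}$ is positive stable by Lemma 2.1. Hence $\langle u,w\rangle\ge0$, and $w\in L_xK^*$. With (2.8), this proves the second equality.

Now let $w\in\widehat W$. By (2.6), the vector $w^c=x\circ x^*$ does not depend on $x$, so $w^c\in\widehat W$. Choose $\varepsilon\ge0$ with $w-\varepsilon w^c\in\widehat W$, taking $\varepsilon>0$ if $w\in\operatorname{ri}\widehat W$.

Write $\mathcal M$ in the form (2.2) with $(\bar x,\bar s)$ interior. For $0<\eta<1$, replace $C$ by $(1-\eta)C$. The resulting manifold is the graph of a monotone affine map $f$ with $f(\bar x)=\bar s$. Put

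$$\nu=\langle e,w\rangle\ge0,\qquad \beta=\nu+\langle\bar x,\bar s\rangle,\qquad X=\{x\in K:\langle x,\bar s\rangle\le\beta+1\}.$$

For $x\in X$ let $\hat x=x+\eta\bar x$ and

$$\Phi(x)=\{\sigma\in\varepsilon\hat x^*+K^*:\hat x\circ\sigma=w\}.$$

These sets are nonempty and convex, and $\Phi$ has a closed graph. Their elements satisfy $\langle\hat x,\sigma\rangle=\nu$, so they lie in the compact convex set $\Sigma=\{\sigma\in K^*:\eta\langle\bar x,\sigma\rangle\le\nu\}$.

Let $\Pi_X$ be the projection onto $X$. Apply Kakutani's theorem on $X\times\Sigma$ to the map $(x,\sigma)\mapsto\{\Pi_X(x-f(x)+\sigma)\}\times\Phi(x)$. We obtain $x\in X$, $\sigma\in\Phi(x)$ and $s=f(x)$ with

$$\langle s-\sigma,y-x\rangle\ge0\qquad\text{for all }y\in X. \tag{2.10}$$

Taking $y=\bar x$ and using monotonicity, we get

$$\langle\bar s,x-\bar x\rangle\le\langle s,x-\bar x\rangle\le\langle\sigma,x-\bar x\rangle\le\nu-\langle\bar x,\sigma\rangle.$$

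Thus $\langle x,\bar s\rangle+\langle\bar x,\sigma\rangle\le\beta$. The inequality defining $X$ is therefore inactive, and (2.10) holds for all $y\in K$. This means that $(x,s-\sigma)$ is complementary. Consequently

$$s\in\varepsilon\hat x^*+K^*,\qquad x\circ s=x\circ\sigma=w-\eta\,\bar x\circ\sigma,\qquad \langle x,s\rangle\le\nu.$$

By (2.3), also $\langle\bar x,s\rangle\le\beta$. So $x$, $s$ and $\sigma$ are bounded independently of $\eta$, and any limit point of $(x,s)$ as $\eta\to0$ solves (2.4). Hence $W=\widehat W$.

If $\varepsilon>0$, convexity gives $F(\hat x)\le F(\bar x)+\langle\hat x^*,\bar x\rangle\le F(\bar x)+\beta/\varepsilon$. The limit point then has $x\in\operatorname{int}K$ and $s\in\varepsilon x^*+K^*\subset\operatorname{int}K^*$. ∎

## 3. Vinberg's kernel of a homogeneous cone.

Vinberg [22] described the automorphism group of a homogeneous cone in terms of a symmetric subcone, its kernel. The content of this section is essentially his. We derive it in the form that we need.

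We start from the matrix realization theorem; see Ishi [10], and [21] for the underlying theory. *Let $K$ be homogeneous. There is a space $\mathcal T$ of lower triangular matrices with $r\times r$ blocks, whose diagonal blocks are arbitrary multiples of identity matrices and whose blocks below the diagonal range independently over given subspaces, with the following properties. The space $\mathcal T$ is closed under multiplication. Up to a linear isomorphism, $V=\{T+T^\top:T\in\mathcal T\}$ and $K$ is the set of positive semidefinite matrices in $V$. Moreover, $TxT^\top\in V$ for all $T\in\mathcal T$ and $x\in V$.*

Let $e=e_1+\dots+e_r$ be the identity matrix, split into its diagonal blocks, and let $\mathcal D=\operatorname{span}\{e_i\}$. Give $V$ the inner product $F''(e)$. The group $G_e$ of automorphisms fixing $e$ is then a compact group of isometries, with Lie algebra $\mathfrak k=\mathfrak g_e$. Define

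$$B_Tx=\tfrac12(Tx+xT^\top),\qquad \mathfrak t=\{B_T:T\in\mathcal T\}\subset\mathfrak g.$$

Each $B_T$ has real spectrum, and is nilpotent if $T$ is. Since $T\mapsto B_Te$ is bijective, $\mathfrak g=\mathfrak k\oplus\mathfrak t$. Direct computation gives

$$[B_T,B_{T'}]=\tfrac12B_{[T,T']},\qquad 2B_T^2x=B_{T^2}x+TxT^\top. \tag{3.1}$$

The maps $x\mapsto DxD$, with $D\in\mathcal D$ having diagonal entries $\pm1$, belong to $G_e$. So the spaces of the different off-diagonal blocks are orthogonal to each other and to $\mathcal D$. The transformation rule for $F$ shows that $F(\sum t_ie_i)$ is a sum of functions of the single variables $t_i$. So the $e_i$ are orthogonal as well. Therefore

$$B_D\text{ is self-adjoint for }D\in\mathcal D,\qquad \langle x,e_i\rangle\ge0\text{ for }x\in K. \tag{3.2}$$

Let $\mathfrak q$ be the space of self-adjoint elements of $\mathfrak g$. Let $\mathfrak n$ be the radical of the form $\tau(A,A')=\operatorname{tr}(AA')$ on $\mathfrak g$. It is an ideal. Conjugation by $G_e$ preserves $\mathfrak q$ and $\mathfrak n$.

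**PROPOSITION 3.1.** *Let $K$ be homogeneous.*

1. *$\mathfrak g=\mathfrak k\oplus\mathfrak q\oplus\mathfrak n$, and $\tau$ is positive semidefinite on $\mathfrak q\oplus\mathfrak n$.*
2. *$\mathfrak n=\{B_N:N\in\mathcal U\}$ for a space $\mathcal U\subset\mathcal T$ of strictly lower triangular matrices, and $(D+N)^2\in D^2+\mathcal U$ for $D\in\mathcal D$, $N\in\mathcal U$. Adding an element of $\mathfrak n$ to an element of $\mathfrak g$ does not change its spectrum.*
3. *$\mathfrak q=\{gB_Dg^{-1}:g\in G_e,\ D\in\mathcal D\}$.*
4. *The space $V_0=\mathfrak qe=G_e\mathcal D$ has dimension $d(K)$, and $V_0^\perp=\mathfrak ne$. The cone $K_0=K\cap V_0$ is homogeneous and self-dual in $V_0$.*

*Proof.* The form $\tau$ is negative definite on skew-adjoint operators and positive semidefinite on $\mathfrak t$. Since $\mathfrak g=\mathfrak k\oplus\mathfrak t$, the space $\mathfrak k$ is maximal negative definite and $\mathfrak t$ is maximal positive semidefinite. It follows that $\mathfrak k$ contains every skew-adjoint element of $\mathfrak g$, that $\mathfrak n\subset\mathfrak t$, and that $\tau$ is positive semidefinite on the $\tau$-orthogonal complement $\mathfrak k^\perp$. By the Cauchy–Schwarz inequality, every $A\in\mathfrak k^\perp$ with $\tau(A,A)=0$ lies in $\mathfrak n$.

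The form $\tau$ is nondegenerate on the subalgebra $\mathfrak l=\mathfrak k\oplus\mathfrak q$, so $\mathfrak g=\mathfrak l\oplus\mathfrak l^\perp$. Let $D_0=\sum2^ie_i$ and $H=B_{D_0}\in\mathfrak q$. The map $[H,\cdot]$ is diagonalizable over $\mathbb R$ and preserves both summands. By (3.1), its range contains $B_T$ for every strictly lower triangular $T\in\mathcal T$. Hence $\mathfrak g=\mathfrak l+[H,\mathfrak g]$, and $[H,\cdot]$ is invertible on $\mathfrak l^\perp$. So $\mathfrak l^\perp$ is spanned by operators with $[H,A]=\lambda A$ and $\lambda\ne0$. They satisfy $\lambda\tau(A,A)=\operatorname{tr}([H,A]A)=0$, and thus lie in $\mathfrak n$. This gives $\mathfrak l^\perp=\mathfrak n$ and proves part 1.

Put $\mathcal U=\{T\in\mathcal T:B_T\in\mathfrak n\}$. The numbers $2^i-2^j$ with $i>j$ are distinct. So the preceding paragraph shows that $\mathcal U$ is spanned by matrices with one nonzero block, situated below the diagonal. For two such matrices, one of $NN'$ and $N'N$ vanishes. Hence $NN'$ is either $0$ or $[N,N']$, and belongs to $\mathcal U$. Clearly $DN,ND\in\mathcal U$, and the claim about squares follows. By Engel's theorem, the chain $V\supset\mathfrak nV\supset\mathfrak n^2V\supset\cdots$ ends at $0$. It is invariant under $\mathfrak g$, and $\mathfrak n$ acts as zero on its quotients. This proves part 2.

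For part 3 we use Hunt's argument [9]. Given $A\in\mathfrak q$, choose $A'=g^{-1}Ag$ with $g\in G_e$ so that $\tau(A',H)$ is maximal. Then $\tau(Y,[A',H])=0$ for all $Y\in\mathfrak k$. But $[A',H]$ is skew-adjoint, so it lies in $\mathfrak k$ and must vanish. Each line $\mathbb Re_i$ is a full eigenspace of $H$, so $D=A'e\in\mathcal D$. Then $A'-B_D\in\mathfrak k\cap\mathfrak q=\{0\}$. The opposite inclusion follows from (3.2).

By part 2, $\mathfrak k\oplus\mathfrak n$ is neutral, while no nonzero element of $\mathfrak q$ is. Hence $d(K)=\dim\mathfrak q=\dim V_0$. The space $\mathfrak ne$ is $G_e$-invariant and orthogonal to $\mathcal D$, and $V=V_0+\mathfrak ne$. So $\mathfrak ne=V_0^\perp$.

We have $K_0=\{gD:g\in G_e,\ D\in\mathcal D,\ D\ge0\}$. By (3.2), $K_0$ is contained in its dual. If $gD$ belongs to that dual, then $\langle gD,ge_i\rangle\ge0$ for all $i$, so $D\ge0$. Thus $K_0$ is self-dual. For $A,A'\in\mathfrak q$ we have $AA'e=A'Ae$, and part 3 gives $A^2e=gD^2\in V_0$. By polarization, $\mathfrak qV_0\subset V_0$. So the maps $\exp(A)$, $A\in\mathfrak q$, restrict to automorphisms of $K_0$. The points $\exp(gB_Dg^{-1})e=g\exp(D)$ fill $\operatorname{ri}K_0$. ∎

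**COROLLARY 3.2.** *A proper cone satisfies $d(K)=n$ if and only if it is symmetric.*

*Proof.* If $d(K)=n$, then $\mathfrak gx=V$ for all $x\in\operatorname{int}K$. So $K$ is homogeneous, $V_0=V$, and $K=K_0$. Conversely, if $K$ is symmetric, then $\mathfrak g$ is closed under adjoints for some inner product. Hence $\tau$ is nondegenerate, $\mathfrak n=0$, and $V_0=V$. ∎

## 4. Sharp bounds on the set of weights.

All our upper bounds pass through the following lemma.

**LEMMA 4.1.** *Suppose that the product vanishes on complementary pairs. If it is compatible, or if $L_x$ is invertible for all $x\in\operatorname{int}K$, then $\dim\widehat W\le d(K)$. In the second case $K$ is homogeneous.*

*Proof.* We first find a neutral subspace $\mathfrak h\subset\mathfrak g$ of codimension $d(K)$ and a vector $u_0$ with $A_{u_0}\in I+\mathfrak h$. In the first case take $u_0=e$ and any such subspace. In the second case $\mathfrak gx\supset L_x^\top V=V$, so $K$ is homogeneous. In the notation of Section 3, take $\mathfrak h=\mathfrak k\oplus\mathfrak n$ and solve $A_{u_0}e=e$.

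If $A_u\in\mathfrak h$, then $A_{u_0+tu}$ is positive stable for every real $t$. By (2.8), $u$ is orthogonal to $\widehat W$. These vectors $u$ form a subspace of codimension at most $d(K)$. ∎

### 4.1. Compatible products.

**THEOREM 4.2.** *For every proper cone, the maximum of $\dim W$ over all compatible products equals $d(K)$.*

*Proof.* By Lemma 4.1, it suffices to attain the bound. We first construct a subspace $\mathfrak c\subset\mathfrak g$ of dimension $d(K)$ that contains $I$ and has no nonzero neutral element.

Let $\bar V$ be the direct sum of the quotients of a composition series of the $\mathfrak g$-module $V$. Passing from $V$ to $\bar V$ preserves spectra, and the image of $\mathfrak g$ acts completely reducibly. This image is therefore $\mathfrak s\oplus\mathfrak z$, where $\mathfrak s$ is semisimple and the center $\mathfrak z$ is diagonalizable over $\mathbb C$ [11, Ch. III].

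Take a Cartan decomposition $\mathfrak s=\mathfrak s_-\oplus\mathfrak s_+$, with $\mathfrak s_-\oplus i\mathfrak s_+$ compact. By Weyl's unitary trick [13], each joint eigenspace of $\mathfrak z$ in the complexification of $\bar V$ has an inner product for which $\mathfrak s_-$ is skew-Hermitian and $\mathfrak s_+$ is Hermitian. Since $\mathfrak s=[\mathfrak s,\mathfrak s]$, both act there with trace zero.

The neutral elements of $\mathfrak z$ form a subspace $\mathfrak z_-$. Choose a complement $\mathfrak z_+$ in $\mathfrak z$ that contains $I$. The space $\mathfrak s_-\oplus\mathfrak z_-$ is neutral. A traceless Hermitian matrix plus a scalar is neutral only if the matrix is zero and the scalar is imaginary. So $\mathfrak s_+\oplus\mathfrak z_+$ has no nonzero neutral element. Lift it isomorphically to a subspace $\mathfrak c\subset\mathfrak g$ containing $I$. Then $\mathfrak c$ meets every neutral subspace trivially and has a neutral complement, so $\dim\mathfrak c=d(K)$.

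Since $d(K)\le n$, there is a linear surjection $u\mapsto A_u$ from $V$ onto $\mathfrak c$. It defines a compatible product. Consider the compact set of unit elements of $\mathfrak c$ whose spectrum lies in the closed right half-plane. The trace is positive on it, and so is every linear functional $\ell$ on $\mathfrak c$ close to the trace. By Theorem 2.2, each such $\ell$ gives an admissible weight through $\langle u,w\rangle=\ell(A_u)$. Hence $\dim W=d(K)$. ∎

### 4.2. Products with a regular weight.

When $d(K)<n$, the products just constructed give underdetermined systems. A central path requires uniqueness as well.

**THEOREM 4.3.** *Let $K$ be a proper cone.*

1. *If a product has a regular weight, then it vanishes on complementary pairs, $L_x$ is invertible for all $x\in\operatorname{int}K$, the cone is homogeneous, and $\dim W\le\dim\widehat W\le d(K)$.*
2. *If $K$ is homogeneous, then there is a compatible product for which $W$ is the $d(K)$-dimensional symmetric cone $K_0$, and the regular weights are exactly the points of $\operatorname{ri}K_0$.*

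*Proof.* Let $w$ be regular, and let $\Gamma$ be the set of interior pairs with $x\circ s=w$. Uniqueness on $\{x\}\times V$ shows that $L_x$ is invertible for $x\in\operatorname{int}K$. No monotone manifold contains two points of $\Gamma$, so

$$\langle x-x',s-s'\rangle\le0\qquad\text{for }(x,s),(x',s')\in\Gamma. \tag{4.1}$$

The interiors of $K$ and $K^*$ have a common point $a$. Otherwise, separation would give $y\ne0$ with $y\in K^*$ and $-y\in K$, which is impossible.

Let $(p,q)$ be complementary and $\lambda>0$. The monotone manifold $x-s=\lambda(p-q)$ contains the interior pair $(\lambda p+a,\lambda q+a)$. It therefore contains a point $(\lambda x_\lambda,\lambda s_\lambda)\in\Gamma$. Fix $(x',s')\in\Gamma$. From (4.1) we get

$$0\le\langle x_\lambda,s_\lambda\rangle\le\frac{\langle x_\lambda,s'\rangle+\langle x',s_\lambda\rangle}{\lambda}.$$

Moreover, $\|x_\lambda\|^2+\|s_\lambda\|^2=\|p-q\|^2+2\langle x_\lambda,s_\lambda\rangle$. So $(x_\lambda,s_\lambda)$ is bounded as $\lambda\to\infty$, and each limit point is a complementary pair with difference $p-q$. By uniqueness of the Moreau decomposition, this pair is $(p,q)$. Since $x_\lambda\circ s_\lambda=w/\lambda^2$, we obtain $p\circ q=0$. Lemma 4.1 completes the proof of part 1.

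For part 2 we use Proposition 3.1. Define the product by

$$A_u=\text{the unique element of }\mathfrak q\oplus\mathfrak n\text{ with }A_ue=u. \tag{4.2}$$

It is compatible. Suppose $A_ux=0$ with $x\in\operatorname{int}K$. Then $A_u$ is skew-adjoint for $F''(x)$ and $\tau(A_u,A_u)\ge0$, so $u=0$. Thus $L_x$ is invertible.

Every $A_u$ can be written as

$$A_u=gB_{D+N}g^{-1},\qquad g\in G_e,\ D\in\mathcal D,\ N\in\mathcal U, \tag{4.3}$$

and then $u\in gD+V_0^\perp$. This operator is positive stable exactly when $D$ is positive definite, that is, when $u\in\operatorname{ri}K_0+V_0^\perp$. Theorem 2.2 and the self-duality of $K_0$ give $W=K_0$.

We have $L_e=I$, so a regular weight must lie in $\operatorname{int}K^*$. A point on the relative boundary of $K_0$ is orthogonal to some $ge_i\in K$, and hence is not regular.

Let $w\in\operatorname{ri}K_0$. Interior solutions exist by Theorem 2.2. In particular, $\phi(x)=L_x^{-1}w\in\operatorname{int}K^*$ for $x\in\operatorname{int}K$. To prove uniqueness we extend the positivity argument used for the symmetrized matrix product in [15, 20]. Given $v\ne0$, choose $u$ with $A_ux=v$. Differentiating $\langle A_ux,\phi(x)\rangle=\langle u,w\rangle$ in the direction $v$, with $u$ fixed, gives

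$$\langle v,\phi'(x)v\rangle=-\langle A_u^2x,\phi(x)\rangle.$$

Write $A_u$ as in (4.3), with $T=D+N\ne0$. By part 2 of Proposition 3.1, $gB_{T^2}g^{-1}=A_{u'}$ for some $u'\in gD^2+V_0^\perp$. So (3.1) yields

$$2\langle A_u^2x,\phi(x)\rangle=\langle gD^2,w\rangle+\big\langle g\big(T(g^{-1}x)T^\top\big),\phi(x)\big\rangle.$$

The first term is nonnegative. The second is positive, since it pairs a nonzero element of $K$ with a point of $\operatorname{int}K^*$. Integrating along segments, we get $\langle x-x',\phi(x)-\phi(x')\rangle<0$ for distinct $x,x'\in\operatorname{int}K$. Hence a monotone manifold contains at most one interior solution. ∎

The analysis in [16, (4.4)] keeps the iterates away from the boundary by bounding $\|x\circ s-w(t)\|$. This cannot be done on a nonsymmetric cone, whatever the radius.

**COROLLARY 4.4.** *Let $K$ be nonsymmetric, and let $w$ be regular for some product. For every $\alpha>0$ there are $x\in\operatorname{int}K$ and $s\in\partial K^*$ with $\|x\circ s-w\|<\alpha$.*

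*Proof.* Suppose not, and let $U$ be the open ball of radius $\alpha$ about $w$. For each $x\in\operatorname{int}K$, the connected set $L_x^{-1}U$ meets $\operatorname{int}K^*$ and avoids $\partial K^*$. So $U\subset\widehat W$. Theorem 4.3 gives $d(K)=n$, contrary to Corollary 3.2. ∎

### 4.3. Products with an open set of weights.

We now assume neither uniqueness nor any relation between the product and complementarity.

**THEOREM 4.5.** *A proper cone has a product for which $W$ has nonempty interior if and only if it is symmetric.*

*Proof.* Sufficiency is known [23], and also follows from Theorem 4.3 and Corollary 3.2. For necessity, suppose that $W$ contains the closed ball of radius $2\varrho>0$ about $w$.

By (2.5), for $x\in\operatorname{int}K$ the operator $L_x$ is invertible and $L_x^{-1}W\subset K^*$. Put $\phi(x)=L_x^{-1}w$. In the same way, for $s\in\operatorname{int}K^*$ the operator $R_s$ is invertible and $R_s^{-1}w\in\operatorname{int}K$. By Lemma 4.1 and Corollary 3.2, it suffices to prove that the product vanishes on complementary pairs.

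Let $x\in\operatorname{int}K$ and $\|x\circ s-w\|\le\varrho$. Then $s+L_x^{-1}v\in K^*$ whenever $\|v\|\le\varrho$. Hence

$$\langle y,s\rangle\ge\varrho\|L_x^{-\top}y\|\ge\varrho\|y\|/\|L_x\|\qquad\text{for all }y\in K. \tag{4.4}$$

Fix $a\in\operatorname{int}K$ and $p\in\partial K\setminus\{0\}$. The operator $L_p$ is singular. Otherwise continuity would give $L_p^{-1}W\subset K^*$, so that $s=L_p^{-1}w\in\operatorname{int}K^*$ and $p=R_s^{-1}w\in\operatorname{int}K$.

Thus $\|L_{p+\eta a}^{-1}\|\to\infty$ as $\eta\downarrow0$. Applying (4.4) to a basis contained in $K$, we see that $\|\phi(p+\eta a)\|\to\infty$. Since $\phi(p+\eta a)$ is rational in $\eta$,

$$\phi(p+\eta a)=\eta^{-j}\,(q+O(\eta)) \tag{4.5}$$

for an integer $j\ge1$ and some $q\in K^*\setminus\{0\}$. Substitution in $(p+\eta a)\circ\phi(p+\eta a)=w$ gives $p\circ q=0$.

We claim that $\langle p,q\rangle=0$. For $\delta>0$, the manifold

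$$(a+\mathbb Rp)\times\{s:\langle p,s\rangle=\delta\}$$

is monotone and strictly feasible. Let $(x,s)$, with $x=a+\lambda p$, solve (2.4) on it. Apply (4.4) to $(x+ta,s)$ and let $t\downarrow0$. This gives $\delta\|L_x\|\ge\varrho\|p\|$. So $|\lambda|\to\infty$ as $\delta\to0$, and in fact $\lambda\to+\infty$ because $-p\notin K$. For small $\delta$ we therefore have $x\in\operatorname{int}K$ and $s=\eta\phi(p+\eta a)$, where $\eta=1/\lambda$. Now (4.5) gives $\delta\eta^{j-1}=\langle p,q\rangle+O(\eta)$, and the claim follows.

It remains to pass from one normal $q$ at each boundary point to all normals. Consider the finite concave function

$$h(x)=\min\{\langle x,s\rangle:s\in K^*,\ \langle a,s\rangle=1\}.$$

The point $x-h(x)a$ lies in $\partial K$. The superdifferential $\partial h(x)$ consists of the vectors $s$ complementary to this point with $\langle a,s\rangle=1$. Where $h$ is differentiable there is only one such vector, so what we have proved gives

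$$(x-h(x)a)\circ\nabla h(x)=0.$$

At any $p\in\partial K$ we have $h(p)=0$, and $\partial h(p)$ is the closed convex hull of the limits of gradients at points tending to $p$ [17, Theorem 25.6]. Hence $p\circ s=0$ for all $s\in\partial h(p)$, as required. ∎

The obstruction persists for smooth nonlinear substitutes for the product, provided that they control the gap.

**COROLLARY 4.6.** *Let $\Psi:V\times V\to V$ be of class $C^2$ near the origin and vanish on $K\times\{0\}$ and $\{0\}\times K^*$. Assume that $\langle x,s\rangle\le\kappa\|\Psi(x,s)\|$ on $K\times K^*$ for some constant $\kappa$. Suppose that, for every $w$ in a nonempty open cone and every strictly feasible monotone $\mathcal M$, the equation $\Psi(x,s)=w$ has a solution in $\mathcal M\cap(K\times K^*)$. Then $K$ is symmetric.*

*Proof.* Both cones have nonempty interior, so Taylor's formula gives $\Psi(x,s)=x\circ s+o(\|x\|^2+\|s\|^2)$ for some product. Apply the hypothesis to $t\mathcal M$ and $t^2w$, with $t>0$. We obtain $(x_t,s_t)\in\mathcal M\cap(K\times K^*)$ with $\Psi(tx_t,ts_t)=t^2w$. Then $\langle x_t,s_t\rangle\le\kappa\|w\|$, so these pairs are bounded by (2.3). Any limit point as $t\to0$ satisfies $x\circ s=w$, and Theorem 4.5 applies. ∎

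### 4.4. Paths from arbitrary starting points.

The path [16, (4.1)–(4.2)] starts at the weight $x^0\circ s^0$ of any strictly feasible pair. Also, [16, Lemma 4.1] gives a nonsingular Newton system at every interior pair. For the symmetrized matrix product, that system can be singular [20]. No other product removes this difficulty.

**THEOREM 4.7.** *For a product on a proper cone, the following are equivalent.*

1. *The weight $x\circ s$ is regular for every interior pair $(x,s)$.*
2. *The product vanishes on complementary pairs, and at every interior pair the map $(\Delta x,\Delta s)\mapsto\Delta x\circ s+x\circ\Delta s$ is injective on the directions of every monotone manifold.*
3. *There are bases $(b_i)$ and $(c_i)$ of $V$ such that $K$ is generated by the $b_i$ and $x\circ s=\sum x_is_ic_i$, where $x=\sum x_ib_i$ and $s_i=\langle b_i,s\rangle$.*

*Proof.* That 3 implies 1 and 2 is the classical theory of the orthant [12]. Assume 1 or 2. Then all $A_u$ lie in $\mathfrak g$ and $L_x$ is invertible for $x\in\operatorname{int}K$. This follows from Theorem 4.3 in the first case, and from the manifold $\{x\}\times V$ in the second. By Lemma 2.1, the open set $\Omega=\{u:A_u\text{ is positive stable}\}$ is nonempty. We show that $A_uK\subset K$ for $u\in\Omega$.

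Under 1, (2.8) gives $\langle A_ux,s\rangle\ge0$ for all interior pairs, which suffices. Under 2, take an interior pair and put $\Delta x=L_x^\top u$ and $\Delta s=-L_x^{-1}R_s\Delta x$. This direction is in the kernel of the Newton map, so

$$0\ge\langle\Delta x,\Delta s\rangle=-\langle A_u^2x,s\rangle.$$

Thus $A_u^2K\subset K$. Since $A_u^{-1}K\subset K$, we again get $A_uK\subset K$.

By Lemma 2.1, each generator of an extreme ray is an eigenvector of $A_u$ for all $u\in\Omega$, and hence for all $u\in V$. Choose a basis $(b_i)$ of such generators. The $A_u$ form an $n$-dimensional space of operators that are diagonal in this basis, so they comprise all diagonal operators. Their only common eigenvectors are the multiples of the $b_i$. Hence the $b_i$ generate $K$. Writing $A_ub_i=\langle c_i,u\rangle b_i$ gives 3. ∎

### 4.5. Comparison between the classes of cones.

On a symmetric cone, (4.2) is the usual construction of the Jordan product [4, Ch. III], and $K_0=K$. At the other extreme, an irreducible polyhedral cone has $\mathfrak g=\mathbb RI$ [7]. There a compatible product has only one ray of admissible weights.

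Homogeneous cones can come close to either extreme. First let $K$ consist of the positive semidefinite matrices of order $m\ge3$ whose $(1,2)$ entry is zero. The group $G_e$ contains the orthogonal congruences acting on the last $m-2$ coordinates. So $K_0$ contains all positive semidefinite block diagonal matrices with blocks of orders $1$, $1$ and $m-2$. Theorem 4.3 provides at least $2+(m-1)(m-2)/2$ dimensions of regular weights, out of $n=m(m+1)/2-1$. A weighted barrier based on one fixed Cholesky factorization, as in [2], has only $m$ parameters.

In the second example almost all weights are lost.

**COROLLARY 4.8.** *For every $n\ge5$ there is an $n$-dimensional homogeneous cone with $d(K)=3$. On it, $\dim W\le3$ for every product that is compatible or has a regular weight.*

*Proof.* Choose integers $a,b\ge1$ with $a+b=n-3$. Let $K$ consist of the positive semidefinite matrices

$$\begin{pmatrix}\alpha I_a&0&p\\0&\beta I_b&q\\p^\top&q^\top&\gamma\end{pmatrix}.$$

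The lower triangular matrices of the same pattern form a space $\mathcal T$ as in Section 3. Cholesky factors retain this pattern, so $K$ is homogeneous.

By Schur complements, $K$ is the sum of its faces $\beta=0$ and $\alpha=0$. These are Lorentz cones that meet in the ray of $e_3$. The extreme rays of $K$ thus form two spheres, of dimensions $a$ and $b$, joined at one point. This point is the only one whose removal disconnects the set, so every automorphism fixes the ray of $e_3$.

Each isometry $g\in G_e$ therefore satisfies $ge_3=e_3$ and $ge_1+ge_2=e_1+e_2$. The positive semidefinite matrices $ge_1$ and $ge_2$ then have $\gamma=0$, so they lie in $\mathcal D$. Hence $V_0=\mathcal D$ and $d(K)=3$. The last assertion follows from Theorems 4.2 and 4.3. ∎

## 5. Conclusions.

We have found the limits of the weighted complementarity framework for bilinear products and strictly feasible monotone linear problems. A regular weight is possible exactly on homogeneous cones. An open set of admissible weights is possible exactly on symmetric cones. A regular weight at every starting point is possible exactly on orthants.

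For compatible products, the admissible weights are given by (2.9) and have dimension at most $d(K)$. This bound is attained on every proper cone, and on homogeneous cones it is attained by regular weights. We have not analyzed algorithms for the product (4.2). By Corollary 4.4, a path-following method for it on a nonsymmetric cone cannot rely on the norm of the residual alone to keep its iterates interior.
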